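\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}

\title{Ericson Fluctuations from Two--Body Forces: Derivation of the Porter--Thomas Law and of the Universal Gaussian for the Embedded Ensembles at Fixed Particle Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The statistical theory of compound reactions models the Hamiltonian by a full random matrix, although nucleons interact mainly in pairs. We derive its Gaussian laws from a random $k$--body force, for any $k\ge2$ and any fixed number $m\ge k$ of fermions in $l\to\infty$ orbitals, with orthogonal or unitary symmetry. Apart from a vanishing fraction, the individual eigenstates have asymptotically independent Gaussian components on the Slater determinants. This is the Porter--Thomas law. It fails for $k=1<m$. Let many weak channels add a width $\Gamma$ that is large compared with the level spacing and small compared with the bandwidth. At typical energies, the scattering amplitudes between determinants without common orbitals are then Gaussian, with the Hauser--Feshbach variance. We prove Ericson's Lorentzian correlations for $\Gamma\ge l^{-1/6}$. For a fixed number of observed channels and any degree of overlap, the limiting law of the scattering matrix depends on the interaction only through the levels. The key step is a proof that almost all eigenstates are strongly entangled across every division of the particles.
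\end{abstract}
\maketitle

\textit{Introduction} --- Two Gaussian laws govern compound reactions. Isolated resonances have Gaussian decay amplitudes \cite{PT}, and strongly overlapping resonances produce Gaussian scattering amplitudes \cite{Ericson}. In the Heidelberg approach \cite{AWM,VWZ} the Hamiltonian is a full Gaussian random matrix. The first law is then built in, because the ensemble is invariant under all rotations of the Hilbert space. K\"ohnes, Che, Dietz and Guhr \cite{KCDG} recently derived the second law and the transition to it in this approach for unitary symmetry. The other two symmetry classes followed \cite{KG}.

A full random matrix describes forces that act on all particles at once. To meet this objection, the two--body random ensemble \cite{TBRE} and the $k$--body embedded ensembles \cite{MF} were introduced in the 1970s. For $m$ fermions in $l$ orbitals, the Hilbert space has dimension of order $l^m$, but a two--body force has only of order $l^4$ parameters. The invariance is lost. Moments give access to the level density but not to individual eigenstates, and the evidence for random--matrix fluctuations is largely numerical, see the reviews \cite{Brody,BW} and, for cross sections, Ref.~\cite{Celardo}. Gaussian eigenvectors are known for Wigner matrices \cite{BY}, where the proof uses control of the resolvent almost down to the level spacing. For the related Sachdev--Ye--Kitaev model, recent work gives a mesoscopic local law, upper bounds on eigenvector components, and bounds on the entanglement between modes \cite{BC,He,NW}. We know of no published proof of a limit law for the eigenstates or the scattering amplitudes of the two--body embedded ensembles with $m>2$. Here we prove both for every fixed $m$.

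\textit{Embedded ensembles} --- Fix integers $m\ge k\ge2$ and $\beta\in\{1,2\}$. All limits refer to $l\to\infty$. Let $V$ be a matrix on $(\mathbb C^l)^{\otimes k}$ from the GOE ($\beta=1$) or the GUE ($\beta=2$),
\begin{align}\label{cov}
\E\,V_{\alpha\gamma}V_{\alpha'\gamma'}=l^{-k}\left(\delta_{\alpha\gamma'}\delta_{\gamma\alpha'}+\delta_{\beta1}\delta_{\alpha\alpha'}\delta_{\gamma\gamma'}\right).
\end{align}
On $\mathcal H=(\mathbb C^l)^{\otimes m}$ put $\mathsf H=\sum_eV_e$. Here $e$ runs over the ordered $k$--tuples of distinct particles, and $V_e$ is $V$ acting on those particles. The Hamiltonian $H$ is the restriction of $\mathsf H$ to the antisymmetric subspace, of dimension $N=\binom lm$. Up to the unit of energy, this is the embedded ensemble EGOE($k$) or EGUE($k$). With probability tending to one, $\|V\|\le3$ and hence $\|\mathsf H\|\le E_*=3m^k$.

The levels $E_1<\dots<E_N$ of $H$ are almost surely simple. Indeed, the discriminant is a polynomial in $V$ that does not vanish at $V=h\otimes1$ with generic diagonal $h$. We give the normalized eigenstates $\psi_n$ independent uniform phases, or, for $\beta=1$, take them real with independent uniform signs. The Slater determinant with the set $c$ of occupied orbitals is written $|c\rangle$.

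\textit{Scattering process} --- We observe a fixed number $M$ of channels, attached to distinct Slater determinants by $W_c=\sqrt{\gamma_c/\pi}\,|c\rangle$ with $\gamma_c>0$. The couplings are not random. As in Ref.~\cite{KCDG}, there may also be many weak channels. We attach one to every determinant, so that together they add a uniform width $\Gamma\ge0$. At energy $E$, with $z=E+i\Gamma/2$, the observed block of the scattering matrix is
\begin{align}\label{Smatrix}
S(z)=1-2\pi iW^\dagger\left(z-H+i\pi WW^\dagger\right)^{-1}W=-1+\frac{2}{1+iK(z)},\qquad K_{cd}=\sqrt{\gamma_c\gamma_d}\,G_{cd},
\end{align}
where $G(z)=(z-H)^{-1}$ and $G_{cd}=\langle c|G|d\rangle$.

\textit{Ericson regime and results} --- Let $g(z)=N^{-1}\Tr G(z)$. For $\Gamma>0$, the level density smoothed over the width is the probability density $\rho(E)=-\pi^{-1}\im g(z)$. The local mean spacing is $D=1/(N\rho)$. The overlap parameter, the average $S$ matrix and the transmission coefficients are
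\begin{align}
\Xi=\frac\Gamma D,\qquad \overline S_c=\frac{1-i\gamma_cg(z)}{1+i\gamma_cg(z)},\qquad T_c=1-|\overline S_c|^2 .
\end{align}
The number $\chi=\Gamma|g'(z)|/(2\pi\rho)\in[0,1]$ measures the roughness of the level density on the scale $\Gamma$.

We call two random vectors \emph{equivalent} if their conditional laws, given all the levels and the energy $E$ where it occurs, have a bounded--Lipschitz distance that tends to zero in probability. A standard Gaussian amplitude $\xi$ has $\E|\xi|^2=1$. It is real for $\beta=1$ and circular complex for $\beta=2$.

\begin{theorem}[Porter--Thomas law]\label{thmPT}
There are deterministic sets $\mathcal I_l\subset\{1,\dots,N\}$ with $|\mathcal I_l|/N\to1$ and the following property. Choose a fixed number of distinct indices $n\in\mathcal I_l$ and a fixed number of distinct determinants $c$, depending on $l$ in any way. Then the array $\sqrt N\langle c|\psi_n\rangle$ is equivalent to an array $\xi_{nc}$ of independent standard Gaussian amplitudes, independent of the levels.
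\end{theorem}

Neighboring levels and overlapping determinants are allowed. By pairwise independence, the histogram of the reduced widths $N|\langle c|\psi_n\rangle|^2$ of a single Hamiltonian converges in probability to the Porter--Thomas distribution. It may be taken over $n$ at fixed $c$, or over $c$ at fixed $n\in\mathcal I_l$.

The condition $k\ge2$ is necessary. For $k=1$ the amplitude tends to an $m\times m$ Gaussian determinant divided by $\sqrt{m!}$, cf.\ Ref.~\cite{Lami}. Its fourth absolute moment is $m+1$ instead of $2$ for $\beta=2$, and $(m+1)(m+2)/2$ instead of $3$ for $\beta=1$.

\begin{theorem}[Ericson regime]\label{thmE}
Let $\Gamma\to0$ and $N\Gamma\to\infty$. Assume that no two observed determinants share an orbital. The $\gamma_c$ may depend on $l$. Given $H$, draw $E$ with density $\rho$, and put
\begin{align}
X_{ab}(\omega)=\sqrt{\frac{2\pi\Xi}{T_aT_b}}\;S_{ab}(z+\Gamma\omega),\qquad a<b,\quad\omega\in\mathbb R .
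\end{align}
(i) In probability, $\Xi\to\infty$ and $S_{cc}(z)-\overline S_c\to0$. The $X_{ab}(0)$ are equivalent to conditionally independent centered complex Gaussians with $\E|X|^2=1$ and $|\E X^2|=\delta_{\beta1}\chi$.

\noindent(ii) Suppose that $\chi\to0$ in probability. Then, at any finite set of $\omega$, the $X_{ab}$ are equivalent to independent centered circular Gaussian processes with
\begin{align}\label{lorentz}
\E\,X(\omega)\overline{X(\omega')}=\frac1{1-i(\omega-\omega')} .
\end{align}
(iii) The hypothesis of (ii) holds if $\Gamma\ge l^{-1/6}$.
\end{theorem}

Thus the cross section $|S_{ab}|^2$, in units of the Hauser--Feshbach value $T_aT_b/(2\pi\Xi)$, has an exponential limit law. For $\beta=2$ this holds in the entire range $1/N\ll\Gamma\ll1$. For $\beta=1$ it holds under (ii).

\begin{theorem}[Transition]\label{thmT}
Fix the $\gamma_c$, a bounded interval $I$ and finitely many real $\omega$. Let $\Gamma\ge0$ depend on $l$ in any way, and let $E$ be uniform in $I$ and independent of $H$. Then the matrices $S(z+\omega/N)$ are jointly equivalent to those obtained from Eq.~\eqref{Smatrix} on replacing $G_{cd}$ by
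\begin{align}
\widehat G_{cd}(z)=\frac1N\sum_{n=1}^N\frac{\xi_{nc}\overline{\xi_{nd}}}{z-E_n},
\end{align}
where the $\xi_{nc}$ are independent standard Gaussian amplitudes, independent of the levels and of $E$.
\end{theorem}

\textit{Entanglement and starting point} --- A \emph{cut} $A|B$ divides the $m$ particles into two nonempty sets. For a vector $\Psi$, let $\lambda(\Psi)$ be its largest Schmidt coefficient across the cut. We allow each side to carry an additional finite--dimensional system, on which all our operators act trivially. The operator norm is $\|\cdot\|$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$. All three theorems rest on the following statement.

\begin{proposition}\label{prop}
For every $\epsilon>0$ there are $\delta>0$ and random operators $Q\ge0$ on $\mathcal H$, with $\E\Tr Q\le\epsilon N$ for large $l$, such that the following holds with probability tending to one. For all cuts, all additional systems, all unit vectors $\Psi$ and all real $E$,
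\begin{align}\label{ent}
\lambda(\Psi)^2\le\epsilon+\langle\Psi|Q|\Psi\rangle^{1/4}+\left\|1_{|\mathsf H-E|>\delta}\Psi\right\| .
\end{align}
\end{proposition}

Since $\delta$ does not depend on $l$, polynomials in $\mathsf H$ of fixed degree will suffice. The difficulty is that the Schmidt vectors of an eigenstate depend on $V$ in an unknown way, and may have far more components than $V$ has entries. We therefore need a bound that holds for all product states at once. Put
\begin{align}
\|Z\|_\times=\sup|\langle u'\otimes v'|Z|u\otimes v\rangle| ,
\end{align}
with unit vectors $u,u'$ on side $A$ and $v,v'$ on side $B$. Additional systems do not change this norm, because a partial trace of $|u\rangle\langle u'|$ has trace norm at most one. The next lemma is proved in \textit{Appendices A--C}.

\begin{lemma}\label{lemC}
Fix a cut and a real polynomial $p$.

\noindent(a) There is a decomposition $p(\mathsf H)=\mathsf C_p+\mathsf R_p$ with $\E\|\mathsf R_p\|_\times=O(l^{-1/3})$. The operator $\mathsf C_p=\sum_\nu X_\nu\otimes Y_\nu$ is a sum of a fixed number of products across the cut, with $\E\|X_\nu\|+\E\|Y_\nu\|=O(l^\epsilon)$ for every $\epsilon>0$.

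\noindent(b) Let $f_x(t)=\eta^2/((t-x)^2+\eta^2)$, with $x$ real and $\eta>0$. If $|p-f_x|\le2\eta$ on $[-E_*,E_*]$, then $\limsup l^{-m}\E\|\mathsf C_p\|_2^2\le9\eta^2$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop}]
Take $\eta$ small, put $\delta=\eta^{3/2}$, and let $x$ run over a grid of spacing $\delta$ covering $[-E_*-1,E_*+1]$. Choose polynomials $q_x$ with $0\le q_x\le1$ and $|q_x-\sqrt{f_x}|\le\eta$ on $[-E_*,E_*]$. Let $Q$ be the sum of $\mathsf C_p^\dagger\mathsf C_p$ over all cuts and all $p=q_x^2$. There are $O(\eta^{-3/2})$ terms, so Lemma~\ref{lemC}(b) gives $\E\Tr Q\le C\eta^{1/2}N$ for large $l$.

Fix an integer $n_0\ge4$ and put $\theta=1/(10n_0)$. With probability tending to one we have $\|\mathsf H\|\le E_*$, and, for all these decompositions,
\begin{align}
\|\mathsf R_p\|_\times\le l^{-1/4},\qquad\sum_\nu\|X_\nu\|\|Y_\nu\|\le l^{\theta/2}.
\end{align}
We work on this event. If $|E|>E_*+1$, Eq.~\eqref{ent} is trivial. Otherwise choose a grid point with $|x-E|\le\delta$, and write $q=q_x(\mathsf H)$ and $q^2=\mathsf C+\mathsf R$.

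For some $1\le j\le n_0$, the Schmidt coefficients of $\Psi$ in $(l^{-(j+1)\theta},l^{-j\theta}]$ have a sum of squares at most $1/n_0$. Let $\Psi_1$ and $\Psi_2$ be the parts of the Schmidt decomposition with coefficients above $l^{-j\theta}$ and above $l^{-(j+1)\theta}$. Their coefficients sum to at most $l^{j\theta}$ and $l^{(j+1)\theta}$, respectively. Hence
\begin{align}
|\langle\Psi_1|\mathsf R|\Psi_2\rangle|\le l^{-1/4+(2j+1)\theta}\le l^{-1/40},\qquad
|\langle\Psi_1|\mathsf C|\Psi-\Psi_2\rangle|\le l^{\theta/2}\,l^{j\theta}\,l^{-(j+1)\theta}=l^{-\theta/2}.
\end{align}
Since $\|\Psi_2-\Psi_1\|\le n_0^{-1/2}$, it follows that
\begin{align}
\|q\Psi_1\|^2\le|\langle\Psi_1|q^2|\Psi_2\rangle|+n_0^{-1/2}\le\|\mathsf C\Psi\|+n_0^{-1/2}+o(1).
\end{align}
On the other hand,
\begin{align}
\lambda(\Psi)^2-l^{-2\theta}\le\|\Psi_1\|^2=\langle\Psi_1|\Psi\rangle\le\|q\Psi_1\|+\|(1-q)\Psi\| .
\end{align}
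On the part of the spectrum with $|t-E|\le\delta$ we have $1-q_x(t)\le\eta+(t-x)^2/(2\eta^2)\le3\eta$. Also, $\|\mathsf C\Psi\|^2\le\langle\Psi|Q|\Psi\rangle$. Taking $\eta$ small and $n_0$ large gives Eq.~\eqref{ent}.
\end{proof}

\textit{Derivation of the Porter--Thomas law} --- A tensor $F$ becomes a matrix when its indices are divided into two nonempty groups. Let $\kappa(F)$ be the largest operator norm of these matrices. For an eigenstate, this is the maximum of $\lambda$ over the cuts. We apply Eq.~\eqref{ent} with $\Psi=\psi_n$ and $E=E_n$, and sum over $n$. As $\epsilon$ is arbitrary, Jensen's inequality gives
\begin{align}\label{kappa}
\epsilon_l:=\frac1N\sum_n\E\,\kappa(\psi_n)^2\longrightarrow0 .
\end{align}
We take $\mathcal I_l=\{n:\E\kappa(\psi_n)^2\le\sqrt{\epsilon_l}\}$.

Let $x_1,x_2,\dots$ be independent vectors, each with $l$ independent standard Gaussian amplitudes as components. The following is a case of the fourth moment theorem \cite{NP}.

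\begin{lemma}\label{lemCLT}
Take finitely many tensors $F$ of the same order $r$, with $\|F\|_2$ bounded and $\kappa(F)\to0$. Contract each of them with $r$ vectors $x_i$ or $\overline{x_i}$ that have distinct labels $i$. The joint law of the results approaches the centered Gaussian law with the same second moments.
\end{lemma}

\begin{proof}
By Wick's theorem, a joint moment is a sum of closed tensor networks in which no tensor is contracted with itself. By Cauchy--Schwarz, such a network is bounded by the product of the Hilbert--Schmidt norms. A connected component with at least three tensors contains two, $F$ and $F'$, that share some but not all of their indices. Their contraction has Hilbert--Schmidt norm at most $\kappa(F)\|F'\|_2\to0$. Only networks made of pairs survive, and these give the Gaussian moments.
\end{proof}

The ensemble is invariant under orthogonal ($\beta=1$) or unitary ($\beta=2$) rotations of the $l$ orbitals. The analogous invariance is used for upper bounds in Refs.~\cite{He,NW}. We may thus fix $H$, its eigenstates and $E$, and build the determinants $|c\rangle$ from a Haar--distributed frame. Only a bounded number of its vectors occur, and we obtain them from the $x_i$ by Gram--Schmidt orthogonalization. Let $|x_c\rangle$ be the wedge product of the vectors $x_i/\sqrt l$, $i\in c$, normalized as a Slater determinant. The Gram matrix of these vectors is $1+O_P(l^{-1/2})$, where $O_P$ denotes a bound in probability. Expanding the wedge product gives
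\begin{align}\label{GS}
|c\rangle=\sum_{c'}\alpha_{c'c}|x_{c'}\rangle,\qquad\alpha_{cc}=1+O_P(l^{-1/2}),\qquad\alpha_{c'c}=O_P(l^{-|c'\setminus c|/2}),
\end{align}
with a bounded number of terms.

The variables $\sqrt N\langle x_c|\psi_n\rangle$ have covariance $Nm!\,l^{-m}\delta_{cc'}\delta_{nn'}$, and $Nm!\,l^{-m}=1+O(1/l)$. They are real for $\beta=1$, and their second moments without conjugation vanish for $\beta=2$. By Eq.~\eqref{GS} they differ from $\sqrt N\langle c|\psi_n\rangle$ by $O_P(l^{-1/2})$. For $n\in\mathcal I_l$ we have $\kappa(\psi_n)\to0$ in probability, so Lemma~\ref{lemCLT} proves Theorem~\ref{thmPT}.\hfill$\square$

\textit{Derivation of the universal Gaussian} --- In the Ericson regime an unbounded number of eigenstates contribute, so we apply the same reasoning to the resolvent itself. Let $F$ be an operator on the antisymmetric subspace, viewed as a tensor with $2m$ indices. Let $F^{(j)}$ be its partial trace over $j$ particles.

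In $\langle x_c|F|x_d\rangle$, write $x_ix_i^\dagger=1+(x_ix_i^\dagger-1)$ for every $i\in c\cap d$. The map $Y\mapsto x_i^\dagger Yx_i-\Tr Y$ has norm at most $\sqrt2$ from the Hilbert--Schmidt matrices to $L^2$. A term in which $j$ identities are chosen therefore has $L^2$ norm at most $C\|F^{(j)}\|_2/N$. The term $j=m$ occurs only for $c=d$ and equals $m!\,l^{-m}\Tr F$. With Eq.~\eqref{GS} we obtain, uniformly in $F$,
\begin{align}\label{LLN}
\langle c|F|d\rangle=\delta_{cd}\frac{\Tr F}N+\frac1N\,O_P\Big(\sum_{j=0}^{m-1}\|F^{(j)}\|_2+l^{-1/2}|\Tr F|\Big).
\end{align}
For disjoint $a$ and $b$ we have $|a'\cap b'|\le|a'\setminus a|+|b'\setminus b|$. Moreover, $\|F^{(1)}\|_2\le\sqrt l\,\kappa(F)$, and each further trace costs at most $\sqrt l$. The powers of $l$ in Eq.~\eqref{GS} compensate for these factors, so that
\begin{align}\label{off}
N\langle a|F|b\rangle=N\langle x_a|F|x_b\rangle+O_P\big(\kappa(F)+l^{-1/2}\|F\|_2\big).
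\end{align}

We now prove Theorem~\ref{thmE}. The energy can be generated by choosing $n$ uniformly and adding to $E_n$ a Cauchy variable of half--width $\Gamma/2$. The conditional probability of $n$ given $H$ and $E$ is then
\begin{align}
p_n=\frac{|z-E_n|^{-2}}{\|G(z)\|_2^2},\qquad\text{where}\qquad\frac{\|G(z)\|_2}N=\rho\sqrt{\frac{2\pi}\Xi}.
\end{align}
The probability that $\rho(E)\le\epsilon$ is at most $(2E_*+2)\epsilon+o(1)$. Hence $\Xi=N\Gamma\rho\to\infty$ in probability.

First, $F=G(z)/\|G(z)\|_2$ satisfies $\kappa(F)\to0$ in probability. If the row indices are separated from the column indices, the norm in question is $\|F\|\le\sqrt{2/(\pi\Xi)}$. Any other division cuts the row indices or the column indices. Passing to $F^\dagger$ if necessary, we assume the former. We regard $F$ as a unit vector, with the column indices as the additional systems. Equation~\eqref{ent} bounds the squared norm by
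\begin{align}
\epsilon+\Big(\sum_np_n\langle\psi_n|Q|\psi_n\rangle\Big)^{1/4}+\Big(\sum_{|E_n-E|>\delta}p_n\Big)^{1/2}.
\end{align}
The first sum has mean at most $\E\Tr Q/N\le\epsilon$. The second has mean $O(\Gamma/\delta)$. This proves the claim.

Second, we show that
\begin{align}\label{diag}
G_{cd}(z)-\delta_{cd}\,g(z)=o_P(|g(z)|).
\end{align}
In Eq.~\eqref{LLN} with $F=G$, the term $j=0$ and the last term are of this size, because $|g|\ge\pi\rho$. For the other terms we use an identity. Given real numbers $h_n$, let $g_r(z)=N^{-1}\sum_nh_n^r/(z-E_n)$ and $\phi=g_1/g_0$. Then
\begin{align}
g_2-\frac{g_1^2}{g_0}=\frac1N\sum_n\frac{|h_n-\phi(z)|^2}{z-E_n}.
\end{align}
The left side is analytic in the upper half plane and behaves as $\operatorname{Var}(h)/z$ at infinity. The right side has nonpositive imaginary part. The function is therefore the Cauchy transform of a positive measure of mass $\operatorname{Var}(h)$. Integrating its imaginary part over $E$ shows that the mean of $|h_n-\phi(z)|^2$ over $n$ and $E$ equals $\operatorname{Var}(h)$. Consequently,
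\begin{align}
\int|\phi(z)|^2\rho(E)\,dE\le\frac4N\sum_nh_n^2 .
\end{align}
For $0<j<m$, we apply this to the real coordinates of the Hermitian matrices $h_n=(|\psi_n\rangle\langle\psi_n|)^{(j)}$, which satisfy $\|h_n\|_2\le\kappa(\psi_n)$. The result is $\E\|G^{(j)}/\Tr G\|_2^2\le4\epsilon_l$, and Eq.~\eqref{diag} follows. Both steps also hold at $z+\Gamma\omega$, since $\rho(E+\Gamma\omega)/\rho(E)$ lies between two positive constants that depend only on $\omega$.

Put $\Lambda_c=\gamma_c^{-1}+ig$. Then $|\Lambda_c|\ge|g|$ and $T_c=4\pi\rho/(\gamma_c|\Lambda_c|^2)$. By Eq.~\eqref{diag}, we may expand Eq.~\eqref{Smatrix} in powers of $G_{cd}-\delta_{cd}g$. Every term of an off--diagonal element contains an off--diagonal factor. Thus $S_{cc}=\overline S_c+o_P(1)$ and
\begin{align}\label{lin}
S_{ab}=\frac{-2i}{\sqrt{\gamma_a\gamma_b}\,\Lambda_a\Lambda_b}\Big(G_{ab}+o_P\big(\max_{c\ne d}|G_{cd}|\big)\Big).
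\end{align}
The prefactor has modulus $\sqrt{T_aT_b}/(2\pi\rho)$. By Eq.~\eqref{off}, $X_{ab}(0)$ equals $N\langle x_a|F|x_b\rangle+o_P(1)$ with $F=G/\|G\|_2$, up to a phase fixed by the levels and $E$. Lemma~\ref{lemCLT} applies. Different pairs $a<b$ are uncorrelated. Up to a factor $1+O(1/l)$, the two second moments of one pair are $\Tr FF^\dagger=1$ and $\delta_{\beta1}\Tr F^2$, where $|\Tr F^2|=\chi$. This proves (i).

The hypothesis of (ii) says that $\Gamma\,\E\int|g'(z)|\,dE=2\pi\E\chi\to0$. Write $z_\omega=z+\Gamma\omega$. Integration along horizontal lines gives $g(z_\omega)-g(z)=o_P(\rho)$ and $\Gamma g'(z_\omega)=o_P(\rho)$. The prefactor in Eq.~\eqref{lin} is therefore asymptotically independent of $\omega$. The resolvent identity gives $\Tr G(z_\omega)G(z_{\omega'})=o_P(\|G(z)\|_2^2)$ and
\begin{align}
\frac{\Tr G(z_\omega)G(z_{\omega'})^\dagger}{\|G(z)\|_2^2}=\frac{\overline{g(z_{\omega'})}-g(z_\omega)}{2\pi\rho\,(\omega-\omega'+i)}=\frac1{1-i(\omega-\omega')}+o_P(1).
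\end{align}
Lemma~\ref{lemCLT} now proves (ii). Part (iii) is proved in \textit{Appendix D}.\hfill$\square$

\textit{Transition} --- To prove Theorem~\ref{thmT}, take a constant $J$ larger than twice every $|\omega|$, and write $\zeta=z+\omega/N$. Call a level near if $|E_n-E|\le J/N$. The mean number of near levels is at most $2J/|I|$. Their coefficients $1/(N(\zeta-E_n))$ are $O_P(1)$, because a level lies within $\epsilon/N$ of $\operatorname{Re}\zeta$ with probability at most $2\epsilon/|I|$. By Eq.~\eqref{kappa}, the sum of $\kappa(\psi_n)^2$ over the near levels has mean at most $2J\epsilon_l/|I|$. The proof of Theorem~\ref{thmPT} thus allows us to replace their amplitudes by the $\xi_{nc}$.

Let $F$ be the contribution of the other levels to $G(\zeta)$. Integration over $E$ gives $\E\|F\|_2^2/N^2\le8/(J|I|)$. For the partial traces we use Kolmogorov's inequality for Cauchy transforms,
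\begin{align}
\int_I\Big\|\frac1N\sum_n\frac{h_n}{\zeta-E_n}\Big\|_2^{1/2}dE\le C_I\Big(\frac1N\sum_n\|h_n\|_2\Big)^{1/2},
\end{align}
which is uniform in $\Gamma\ge0$. The matrix version follows from the scalar one by averaging over Gaussian linear functionals. With Eq.~\eqref{kappa} it gives $\|G^{(j)}\|_2/N=o_P(1)$ for $0<j<m$. It also gives $g=O_P(1)$. The near levels obey the same estimates, hence so does $F$. By Eq.~\eqref{LLN},
\begin{align}
\langle c|F|d\rangle=\delta_{cd}\Tr F/N+O_P(J^{-1/2})+o_P(1).
\end{align}
The corresponding part of $\widehat G_{cd}$ has mean $\delta_{cd}\Tr F/N$ and variance at most $2\|F\|_2^2/N^2$, so it satisfies the same formula. Finally, $\|S-S'\|\le2\|K-K'\|$ whenever $\im K\le0$ and $\im K'\le0$. Letting $l\to\infty$ and then $J\to\infty$ proves the theorem.\hfill$\square$

\textit{Conclusion} --- A random two--body force suffices for the Porter--Thomas law and for Ericson's Gaussian. The invariance of the full random matrix is replaced by the much smaller invariance under rotations of the orbitals, together with the entanglement that the interaction creates. No information on level spacings enters.

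Several questions remain open. Our particle number is fixed, and Theorem~\ref{thmPT} leaves out $o(N)$ eigenstates, possibly including the ground state. For $\Gamma<l^{-1/6}$, the Lorentzian, and for $\beta=1$ the isotropy of the Gaussian, are conditional on $\chi\to0$. We have not derived the $1/\Xi$ corrections of Ref.~\cite{KCDG} for two--body forces. Theorem~\ref{thmT} reduces that problem to one about the levels alone.

\section*{End Matter}

\textit{Appendix A: Diagrams} --- A \emph{gate} is a tensor with $2k$ indices, grouped into $k$ pairs called \emph{strands}. For $V$, a strand consists of the row and column index of one particle. A \emph{standard gate} has independent circular complex Gaussian entries of variance $l^{-k}$.

A \emph{diagram} consists of finitely many gates, $r$ inputs, $r$ outputs, and a perfect matching of all these indices. Contraction makes it an operator on $(\mathbb C^l)^{\otimes r}$. Following the matching and the strands, one finds $r$ open lines and some closed loops. We allow empty loops, which pass through no gate and have the value $l$. A line is a \emph{through--line} if it joins an input to an output, a \emph{cup} if it joins two outputs, and a \emph{cap} if it joins two inputs. The number $c$ of cups equals that of caps. The \emph{normalized} diagram is the value divided by $l^{c+\#\text{loops}}$.

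A Wick contraction of two gates, as in Eq.~\eqref{cov}, consists of $k$ \emph{moves}. Each move removes a strand of one gate and the corresponding strand of the other, joins the loose ends of the first to those of the second, and multiplies by $1/l$. The moves may be made in any order. Define the \emph{cost} of a move as one minus the increase of $c+\#\text{loops}$. The possibilities are as follows.
\begin{itemize}
\item Both strands lie on one line or one loop. The cost is $0$ if a loop splits off, and $1$ otherwise. The end points of all lines stay the same.
\item The strands lie on different components, at least one of them a loop. The components merge, at cost $2$.
\item The strands lie on different lines. The cost is $0$ if two through--lines become a cup and a cap, and at least $1$ otherwise.
\end{itemize}
Contractions therefore turn a normalized diagram into $l^{-j}$ times a normalized diagram, where $j\ge0$ is the total cost.

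\begin{lemma}\label{lemA}
Let $Z$ be a fixed normalized diagram, and let $\epsilon>0$.

\noindent(a) If the gates are taken, with repetitions allowed, from independent standard gates and their conjugates, then $\E\|Z\|=O(l^\epsilon)$.

\noindent(b) If all gates are independent standard gates and some loop is not empty, then $\E\|Z\|=O(l^{-1+\epsilon})$.

\noindent(c) Let all gates be independent standard gates. Suppose that there are no loops, that each input is joined to the output of the same site, and that some gate has strands on both sides of a cut of the sites. Then $\E\|Z\|_\times=O(l^{-1/2+\epsilon})$.
\end{lemma}

\begin{proof}
In $\Tr(ZZ^\dagger)^n$, the cups and caps meet their mirror images and form $2nc$ loops. The through--lines form $r-2c$ loops. Hence
\begin{align}\label{closed}
\Tr(ZZ^\dagger)^n=l^{r-2c}\times(\text{a normalized diagram without inputs or outputs}).
\end{align}
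Each Wick pairing of the last diagram contributes at most one. Thus $\E\|Z\|^{2n}\le C_nl^r$, and (a) follows by taking $n$ large.

For (b), select a strand on the nonempty loop. Every pairing matches its $n$ copies with its $n$ mirror images. Make these $n$ moves first. Each merges two loops, so $\E\|Z\|^{2n}\le C_nl^{r-2n}$.

For (c), we use symmetric extensions, a device from the theory of separable states \cite{DPS}. Take $l$ copies $A_i$ of one side and $l$ copies $B_j$ of the other. Let $Z_{ij}$ be $Z$ acting on $A_iB_j$, and put $X=\sum_{i,j}Z_{ij}$. The expectation value of $X$ in $u^{\otimes l}\otimes v^{\otimes l}$ is $l^2\langle u\otimes v|Z|u\otimes v\rangle$. Polarization on each side gives
\begin{align}
\|Z\|_\times\le4l^{-2}\|X\| .
\end{align}
Let $\mathsf G$ be a gate with strands on both sides, and condition on all other gates. Then $X$ is a Gaussian matrix series of dimension $d=l^{rl}$. The noncommutative Khintchine inequality \cite[Theorem 4.1.1]{Tropp} gives
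\begin{align}\label{NCK}
\E_{\mathsf G}\|X\|\le\sqrt{2\ln(2d)}\,\big(\|\E_{\mathsf G}XX^\dagger\|+\|\E_{\mathsf G}X^\dagger X\|\big)^{1/2}.
\end{align}
The operator $\E_{\mathsf G}Z_{ij}Z_{i'j'}^\dagger$ acts on at most $2r$ sites. It arises by contracting $\mathsf G$ with its mirror image. Begin with one strand on side $A$ and one on side $B$. If $i\ne i'$, the first move involves two different through--lines. It joins the end that faces the output of $Z$ to the end that faces the input of $Z^\dagger$. It thus produces two through--lines, at cost one. The same holds for the second move if $j\ne j'$. By (a),
\begin{align}
\E\|\E_{\mathsf G}XX^\dagger\|\le Cl^\epsilon\sum_{i,i',j,j'}l^{-1_{i\ne i'}-1_{j\ne j'}}\le4Cl^{2+\epsilon}.
\end{align}
The same bound holds for $X^\dagger X$. Equation~\eqref{NCK} now gives $\E\|X\|=O(l^{3/2+\epsilon})$.
\end{proof}

These bounds carry over to the Wick--ordered diagram $\wick Z$ in which all $d$ gates equal $V$, by Gaussian decoupling \cite{dlPG}. Write $V=d^{-1/2}\sum_{t=1}^dV^t$ with independent copies $V^t$. Then
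\begin{align}
\wick{Z(V,\dots,V)}=d^{d/2}\,\E\big[Z(V^1,\dots,V^d)\,\big|\,V\big].
\end{align}
With a standard gate $\mathsf G$, each $V^t$ has the law of $(\mathsf G+\mathsf G^\dagger)/\sqrt2$ for $\beta=2$, and of $(\mathsf G+\mathsf G^\dagger+\overline{\mathsf G}+\mathsf G^T)/2$ for $\beta=1$. All four tensors here are standard gates. By Jensen's inequality and multilinearity, every norm satisfies
\begin{align}\label{dec}
\E\|\wick{Z(V,\dots,V)}\|\le C_d\,\E\|Z(\mathsf G^1,\dots,\mathsf G^d)\|
\end{align}
with independent standard gates $\mathsf G^t$.

\textit{Appendix B: Proof of Lemma \ref{lemC}(a)} --- By linearity it suffices to treat a word $w=V_{e_1}\cdots V_{e_d}$. Wick's theorem writes $w$ as a finite sum of terms $l^{-j}\wick Z$. The sum runs over the partial pairings of the gates and, for $\beta=1$, over the two terms of Eq.~\eqref{cov} for each pair. Here $Z$ is normalized and $j$ is the cost. We drop empty loops, whose normalized value is one. Call a term negligible if its expected norm $\|\cdot\|_\times$ is $O(l^{-1/3})$. By Eq.~\eqref{dec}, this may be checked with independent standard gates.

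If $j\ge1$, or if a nonempty loop is present, the term is negligible by Lemma~\ref{lemA}(a,b). In the remaining terms every move has cost zero. Each through--line then joins the input and output of one site. The other sites form pairs, and each pair carries one cup and one cap. There are three cases.

(1) Some pair straddles the cut. Transposition on side $B$ preserves $\|\cdot\|_\times$ and turns the cup and cap of such a pair into through--lines. The transposed diagram is thus a normalized diagram multiplied by at most $1/l$. The term is negligible by Lemma~\ref{lemA}(a).

(2) Every line belongs to one side, but some gate has strands on both sides. For each pair $\{i,i'\}$, add two sites $\{t,t'\}$ to the same side. Put the strands of the cap on a through--line at $i$ and those of the cup on a through--line at $t$. Leave $i'$ and $t'$ bare. This gives a diagram $\widetilde Z$ as in Lemma~\ref{lemA}(c). We recover $Z$ by inserting the unit vector $l^{-1/2}\sum_\alpha|\alpha\alpha\rangle$ at the inputs $t,t'$, projecting the outputs $i,i'$ on the same vector, and renaming the outputs $t,t'$ as $i,i'$. These operations stay within one side. Hence $\|Z\|_\times\le\|\widetilde Z\|_\times$, and the term is negligible.

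(3) Otherwise $Z=Z_A\otimes Z_B$. The difference $\wick{Z_A}\otimes\wick{Z_B}-\wick{Z_A\otimes Z_B}$ is a sum of Wick--ordered diagrams with at least one contraction between the sides. Such a diagram either has positive cost or has a straddling pair, created by its first move. It is negligible, as above.

We define $\mathsf C_w$ as the sum of $\wick{Z_A}\otimes\wick{Z_B}$ over the terms of case (3). The bounds on the factors follow from Lemma~\ref{lemA}(a) and Eq.~\eqref{dec}.\hfill$\square$

\textit{Appendix C: Proof of Lemma \ref{lemC}(b)} --- By Eq.~\eqref{closed} with $n=1$, a term of $\mathsf C_w$ that contains a cup has $\E\|\cdot\|_2^2=O(l^{m-2})$. Such terms may be discarded.

Call a partial pairing \emph{tight} if it has cost zero, no cup and no nonempty loop. Since the moves may be made in any order, this is equivalent to the following conditions. Paired gates carry the same tuple $e$ and are contracted by the first term of Eq.~\eqref{cov}. Along each particle line, no two pairs cross and no pair encloses an unpaired gate. For a tight pairing $\sigma$, the diagram $Z$ is the word $u_\sigma$ formed by the unpaired gates.

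Tight pairings are described by a known Fock space \cite{BS,ML}. Its orthonormal basis $|u\rangle$ consists of the words in the letters $e$, modulo the exchange of adjacent disjoint tuples. Let $\Omega$ be the empty word. Define the isometries $L_e|u\rangle=|eu\rangle$ and $R_e|u\rangle=|ue\rangle$, and put
\begin{align}
s_e=L_e+L_e^\dagger,\qquad\mathsf h=\sum_es_e,\qquad\tau(\,\cdot\,)=\langle\Omega|\cdot|\Omega\rangle .
\end{align}
Then $\|\mathsf h\|\le E_*$. The operator $L_e^\dagger$ deletes a letter $e$ that precedes all other letters meeting $e$, and gives zero if there is none. Induction on $d$ therefore yields
\begin{align}\label{fock}
s_{e_1}\cdots s_{e_d}\Omega=\sum_{\sigma\ \text{tight}}|u_\sigma\rangle .
\end{align}

Consider two words $u=u_Au_B$ and $u'=u'_Au'_B$ whose letters do not straddle the cut. We evaluate $l^{-m}\E\Tr[(\wick{u_A}\otimes\wick{u_B})^\dagger(\wick{u'_A}\otimes\wick{u'_B})]$ by Wick's theorem. The limit counts the tight complete pairings in which every gate of $u$ is paired with one of $u'$. Their number is $\langle u|u'\rangle$. Hence
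\begin{align}\label{HS}
\lim l^{-m}\E\|\mathsf C_p\|_2^2=\|P_{A|B}\,p(\mathsf h)\Omega\|^2,
\end{align}
where $P_{A|B}$ projects on the words without straddling letters.

By Eq.~\eqref{fock}, $\tau$ is the limit of $l^{-m}\E\Tr$ on words, and $\Omega$ is cyclic. Thus $\tau$ is a faithful trace on the von Neumann algebra generated by the $s_e$. Since $k\ge2$, there is a tuple $e$ that straddles the cut. This is the step that fails for $k=1$. Let $\mathcal N$ be generated by all $s_f$ with $f\ne e$, and let $\mathcal L\subset\mathcal N$ be generated by those with $f$ disjoint from $e$. The trace--preserving conditional expectations $\mathcal E_{\mathcal N}$ and $\mathcal E_{\mathcal L}$ correspond to the projections $P_{\mathcal N}$ and $P_{\mathcal L}$ on the words in the respective letters.

For $\im z>0$ put $\mathcal G=(z-\mathsf h)^{-1}$, $Y=\mathcal E_{\mathcal N}\mathcal G$ and $\Sigma=\mathcal E_{\mathcal L}\mathcal G$. We claim that
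\begin{align}\label{L2}
\|P_{\mathcal N}\mathcal G\Omega\|^2=\tau(Y^\dagger Y)\le1 .
\end{align}
The proof combines a dual operator in the sense of Voiculescu \cite{Voi} with an argument for the matrix Dyson equation \cite{AEK}. A word $fu$ can end in $e$ in two mutually exclusive ways. Either $u$ does, or $f=e$ and all letters of $u$ are disjoint from $e$. Hence $[R_e^\dagger,L_f]=\delta_{ef}P_{\mathcal L}$. As $[R_e^\dagger,L_f^\dagger]=0$, we get $[R_e^\dagger,\mathcal G]=\mathcal GP_{\mathcal L}\mathcal G$. For $y\in\mathcal N$ we have $R_e^\dagger y\Omega=0$, and so
\begin{align}
\tau(s_e\mathcal Gy)=\langle\Omega|R_e^\dagger\mathcal Gy|\Omega\rangle=\langle\Omega|\mathcal GP_{\mathcal L}\mathcal Gy|\Omega\rangle=\tau(\Sigma\mathcal Gy).
\end{align}
Thus $\mathcal E_{\mathcal N}(s_e\mathcal G)=\Sigma Y$, which gives $Y=(z-(\mathsf h-s_e)-\Sigma)^{-1}$.

The element $v=\im(z-\Sigma)\ge\im z$ lies in $\mathcal L$, and $-\im Y=YvY^\dagger=Y^\dagger vY$. Multiplying by $v^{-1}$ and taking the trace, we find
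\begin{align}
\tau(v^{-1}YvY^\dagger)=\tau(v^{-1}Y^\dagger vY)=\tau\big(v^{-1}(v-\im z)\big)\le1 .
\end{align}
So $v^{-1/2}Yv^{1/2}$ and $v^{1/2}Yv^{-1/2}$ both have norm at most one in $L^2(\tau)$. Their inner product is $\tau(Y^\dagger Y)$, which proves Eq.~\eqref{L2}.

Now $f_x(\mathsf h)=-\eta\im\mathcal G(x+i\eta)$ and $P_{A|B}\le P_{\mathcal N}$. Therefore $\|P_{A|B}\,p(\mathsf h)\Omega\|\le\eta+2\eta$, and Eq.~\eqref{HS} completes the proof.\hfill$\square$

\textit{Appendix D: Proof of Theorem \ref{thmE}(iii)} --- Let $g_\infty(z)=\tau(\mathcal G(z))$. We compare it with $g$ by the polynomial method of Ref.~\cite{CGTH}. Let $p$ be a polynomial of degree $d\ge1$, and let $\|p\|$ be its maximum modulus on $[-E_*,E_*]$. Expand the antisymmetrizer in permutations and use \textit{Appendix A}. This shows that
\begin{align}
\Phi(1/l)=m!\,l^{-m}\,\E\Tr p(H)
\end{align}
is a polynomial in $1/l$ of degree $n\le m+kd/2$. By Eq.~\eqref{fock}, $\Phi(0)=\tau(p(\mathsf h))$.

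We have $|p(t)|\le(2|t|/E_*)^d\|p\|$ for $|t|\ge E_*$, and the standard bound $\mathbb P(\|V\|>3+t)\le Ce^{-cl^k(1+t)^2}$ for $t\ge0$. If $l\ge Cd$, the event $\|V\|>3$ therefore contributes $O(e^{-cl})\|p\|$ to $\Phi(1/l)$, and $|\Phi(1/l)|\le C\|p\|$.

Take an integer $l_0\ge\max(2n^2,Cd)$ of order $d^2$. On $[0,1/l_0]$, Markov's inequality for polynomials reads $\max|\Phi'|\le2n^2l_0\max|\Phi|$. Every point of this interval lies within $1/(2l_0^2)$ of some $1/l$ with $l\ge l_0$. Hence $\max|\Phi|\le2C\|p\|$, and
\begin{align}
|\Phi(1/l)-\Phi(0)|\le C'd^4\|p\|/l\qquad\text{for }l\ge l_0 .
\end{align}

Let $z$ be bounded, with $\eta=\im z\ge l^{-1/6}/4$. The Chebyshev series of $1/(z-t)$ on $[-E_*,E_*]$, truncated at $d=O(\eta^{-1}\ln l)$, has error at most $1/l$. It follows that
\begin{align}
|\E g(z)-g_\infty(z)|=O(\eta^{-5}l^{-1}\ln^4l)=o(1).
\end{align}
Moreover, $g(z)$ is a Lipschitz function of $V$ in the Hilbert--Schmidt norm, with constant $m^k\eta^{-2}$. The Gaussian Poincar\'e inequality bounds its variance by $Cl^{-k}\eta^{-4}=o(1)$. Thus $\E|g-g_\infty|\to0$ uniformly for these $z$.

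Cauchy's formula on circles of radius $\Gamma/4$ now gives $\Gamma\,\E|g'-g_\infty'|\to0$ at $z=E+i\Gamma/2$, uniformly in $|E|\le E_*+1$. By Eq.~\eqref{L2}, $|g_\infty|\le1$. Fatou's theorem on boundary values and Cauchy's formula show that $\Gamma g'_\infty(E+i\Gamma/2)$ is bounded and tends to zero for almost every $E$. Hence
\begin{align}
\Gamma\,\E\int_{|E|\le E_*+1}|g'(E+i\Gamma/2)|\,dE\longrightarrow0 .
\end{align}
On the remaining energies we use $\Gamma|g'|\le2\pi\rho$, and the expected mass of $\rho$ there tends to zero. Therefore $\E\chi\to0$.\hfill$\square$

\end{document}
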